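\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title[The Growing Dimensional Chow Test]{A Short Proof of Asymptotic
Normality for the Chow Test in Growing Dimensional Time Series Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Gupta and Seo that the standardized
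Chow statistic with a growing number of restrictions is asymptotically
$\N(0,\V)$, where $\V$ is their high-order long-run variance. The proof applies
Lindeberg's replacement to the score vector and needs neither stationarity nor
cumulant bounds. It also shows that $\V=1$. When the eigenvalues of the moment
matrices stay away from zero, we obtain the theorem as printed, under fewer
assumptions. When they vanish, we obtain it under two bounds on which the
original proof also relies. Counterexamples show that the printed statement is
false without either one.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the main limit theorem of \citet{GS23},
henceforth GS, whose results we number as in their arXiv version. The theorem
concerns the Wald statistic of \citet{Chow60} for a break at a known date, in a
time series regression with $p\to\infty$ regressors. For independent data,
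statistics of this kind become standard normal after subtracting $p$ and
dividing by $\sqrt{2p}$, see e.g.\ \citet{dJB94} and \citet{HW95}. For
martingale difference errors, Theorem 3.1 of GS gives the limit $\N(0,\V)$,
where the high-order long-run variance (HLV) $\V$ is built from fourth moments
of the scores. Their Theorem 3.2 covers local alternatives, and the same factor
appears in the extension to unknown break dates by \citet{GS25}.

The original proof, the only one we know, occupies two auxiliary theorems and
ten lemmas. It removes the diagonal of a quadratic form and applies a martingale
central limit theorem to the rest. The conditional variance of that martingale
must then be shown to concentrate, which is done through a case analysis of
fourth moments and cumulants. We instead keep the quadratic form whole and
replace the scores, one at a time, by Gaussian vectors. This requires only an
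\emph{upper bound on the mean} of the conditional variance, and that bound is
one application of Jensen's inequality. The limit is standard normal. A uniform
integrability argument then shows that $\V=1$.

The replacement method is Lindeberg's. For martingales, the device of completing
a partial sum by a Gaussian variable that carries the unspent variance is
classical, see e.g.\ \citet{Bolt82}. It is used in growing dimension by
\citet{BO18}, \citet{CMU22} and \citet{Wu26}. For squared norms of sums of
independent vectors, replacement is used by \citet{XZW14} and \citet{Pouzo15}.
Our Lemma \ref{lem:key} combines these two lines of work. For scores with norm
of order $\sqrt p$ it needs $p^2/n\to0$, whereas the bound of \citet{Wu26},
which covers all convex sets, needs $p^{7/2}/n\to0$ up to logarithms. The
conclusion $\V=1$ has a precedent in \citet{Shao11}, who found that nonlinear
dependence does not alter the null limit of a white noise test with a growing
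number of lags.

The statement in GS needs a correction. They allow the smallest eigenvalues of
the moment matrices to tend to zero, and in that case their theorem can fail.
The failure is confined to two bounds, (C1) and (C2) below, which their proof
uses but their assumptions do not imply. We prove the theorem whenever these
bounds hold. We also show that they hold automatically if the eigenvalues stay
away from zero, and that neither can be omitted in general.

Section \ref{sec:model} sets up the test and Section \ref{sec:theory} states the
results. Appendix \ref{app:proofs} proves the theorems. Appendix \ref{app:ex}
verifies (C1) and (C2) and gives the counterexamples.

\section{Chow Test in Growing Dimensional Regression}\label{sec:model}

Everything below may depend on the sample size $n$, and $p\to\infty$ with $n$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and
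$\preceq$ for the semidefinite order. The letters $c,C$ denote positive
constants free of $n$.

Fix $\gamma\in(0,1)$, put $k=[n\gamma]$, and consider
\begin{equation}\label{model}
y_t=x_t'\delta_1+x_t'\delta_2 1\{t>k\}+r_t+\varepsilon_t,\qquad t=1,\dots,n.
\end{equation}
The regressor $x_t\in\mathbb R^p$ and the approximation error $r_t$ are
$\F_{t-1}$-measurable, for a filtration $(\F_t)$. The null hypothesis is
$\mathcal H_0:\delta_2=0$.

\begin{assumption}\label{a1}
$(\varepsilon_t,\F_t)$ is a martingale difference sequence (mds). Almost surely,
$\sigma_t^2=E(\varepsilon_t^2|\F_{t-1})\le C$ and
$E(\varepsilon_t^4|\F_{t-1})\le C$.
\end{assumption}

\begin{assumption}\label{a2}
$\sup_t Er_t^2=o(n^{-1})$.
\end{assumption}

Put $x_t(\gamma)=(x_t',x_t'1\{t>k\})'$ and
$\hat M(\gamma)=n^{-1}\sum_t x_t(\gamma)x_t(\gamma)'$. Let $\hat\delta_2$ be the
least squares estimate, and let $\hat\Omega(\gamma)$ be any estimate of the
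variance of $x_t(\gamma)\varepsilon_t$ that meets Assumption \ref{a3} below.
With $R=(0_{p\times p}:I_p)$ and
$\hat B=R\hat M(\gamma)^{-1}\hat\Omega(\gamma)\hat M(\gamma)^{-1}R'$, the Wald
statistic and its standardization are
\[
W_n(\gamma)=n\hat\delta_2'\hat B^{-1}\hat\delta_2,\qquad
\Q_n(\gamma)=\frac{W_n(\gamma)-p}{\sqrt{2p}}.
\]

\section{Asymptotic Distribution of $\Q_n$}\label{sec:theory}

\subsection{Asymptotic Null Distribution}

Let $M$ and $\Omega$ be nonrandom symmetric $p\times p$ matrices, and let
$K=\left(\begin{smallmatrix}1&1-\gamma\\1-\gamma&1-\gamma\end{smallmatrix}\right)$.

\begin{assumption}\label{a3}
(i) $\sup_{i,t}Ex_{ti}^4\le C$.

(ii) The eigenvalues of $M$ and $\Omega$ lie in $(\lambda_n,C]$, where
$\lambda_n>0$ and $\lambda_n^6p\to\infty$.

(iii) $\|\hat\Omega(\gamma)-K\otimes\Omega\|=O_p(v_p)$ and, for
$\alpha\in\{\gamma,1\}$,
\[
\Big\|\frac1n\sum_{t\le n\alpha}x_tx_t'-\alpha M\Big\|
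+\Big\|\frac1n\sum_{t\le n\alpha}\sigma_t^2x_tx_t'-\alpha\Omega\Big\|
=O_p(\varkappa_p),
\]
where $\lambda_n^{-4}\sqrt p\,(\lambda_n^{-1}\varkappa_p+v_p)\to0$.
\end{assumption}

Define the scores $\xi_t=\Omega^{-1/2}x_t\varepsilon_t$ and their sums
$S_t=\sum_{s=1}^t\xi_s$. As in GS, the next assumption may be checked in a
simpler filtration, that is, in any $\G_t\subseteq\F_t$ for which $\xi_t$ is an
mds. Put $\Upsilon_t=E(\xi_t\xi_t'|\G_{t-1})$ and $\Xi_t=S_{t-1}S_{t-1}'$.

\begin{assumption}\label{a4}
(i) $\max_{t\le n}E(|\xi_t|^4|\G_{t-1})=o_p(n^\omega)$ for some $\omega<1$.

(ii) $\sum_{s<t\le n}\cov\big(\tr(\Upsilon_t\Xi_t),\tr(\Upsilon_s\Xi_s)\big)
=o(n^4p^2)$.

(iii) $(mp)^{-1}E(\xi_m'S_{m-1})^2\to\V$ whenever $m\le n$ is proportional to
$n$, i.e.\ $m\asymp n$.
\end{assumption}

Part (iii) is the definition of the HLV in GS, with their double sum written as
a square. Assumptions \ref{a1}--\ref{a4} are contained in Assumptions 1--4 of
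GS. We do not need their Assumption 5, on fourth-order stationarity and
cumulants. Nor do we need their bound on $Er_t^4$, their time-shifted version
of (iii), or their condition that
$\Lambda:=\max_{t\le n}\|\Upsilon_t\|=o_p(n^\nu)$ with
$\nu<\min(1/3,1-\omega)$.

Let $\psi_t=(\gamma-1\{t\le k\})/\sqrt{\gamma(1-\gamma)}$ and
\[
Z=\frac1{\sqrt n}\sum_{t=1}^n\psi_t\xi_t,\qquad
\rho=\frac1{\sqrt n}\sum_{t=1}^n\psi_t\Omega^{-1/2}x_tr_t .
\]
The two bounds mentioned in the introduction are
\begin{align}
\rho'Z&=o_p(\sqrt p),\tag{C1}\\
E\max_{t\le n}\tr(\Upsilon_t\Xi_t)&=o(n^2p).\tag{C2}
\end{align}

\begin{theorem}\label{thm:null}
Let Assumptions \ref{a1}--\ref{a3}, \ref{a4}(i) and $\mathcal H_0$ hold.

(a) $\Q_n(\gamma)-\sqrt{2/p}\,\rho'Z\dto\N(0,1)$.

(b) If Assumption \ref{a4}(ii)--(iii) and (C2) also hold, then $\V=1$.

\noindent Hence $\Q_n(\gamma)\dto\N(0,\V)$ under $\mathcal H_0$, Assumptions
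\ref{a1}--\ref{a4}, (C1) and (C2).
\end{theorem}

\begin{proposition}\label{prop:suff}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a4}(i) hold. If
$\inf_n\lambda_n>0$, then (C1) and (C2) both hold. For general $\lambda_n$:

(a) (C1) holds if $\sigma_t^2\ge c$, or if $\sup_tEr_t^2=o(\lambda_n/n)$.

(b) (C2) holds if $p=o(\lambda_n^2\sqrt n)$, or if $p=O(n^{3/8})$, or if
$\|\Lambda\|_{L^2}=O(n^{1/3})$.
\end{proposition}

Theorem \ref{thm:null} rests on the following lemma. It constrains only the
\emph{sum} of the conditional variances, so each of them may depend on the past
in an arbitrary way.

\begin{lemma}\label{lem:key}
For each $n$, let $(\zeta_t,\F_t)_{t\le n}$ be an mds in $\mathbb R^p$, where
$p\to\infty$. Put $\Sigma_t=E(\zeta_t\zeta_t'|\F_{t-1})$ and
$N_t=\sum_{s=1}^t\zeta_s$, and suppose that
\[
\Big\|\sum_{t=1}^n\Sigma_t-I\Big\|=o_p(p^{-1/2}),\qquad
L:=\sum_{t=1}^nE|\zeta_t|^4\to0 .
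\]
Then $(|N_n|^2-p)/\sqrt{2p}\dto\N(0,1)$. Moreover $\max_t|N_t|^2=O_p(p)$, and
$a'N_n=O_p(|a|)$ for nonrandom vectors $a$.
\end{lemma}

\subsection{Local Alternatives}

The alternatives studied by GS are
$\mathcal H_\ell:\delta_2=(2p)^{1/4}\tau/\sqrt n$, with $\tau$ a nonrandom unit
vector. Suppose that $\tau'M\Omega^{-1}M\tau\to\tau_\infty$.

\begin{theorem}\label{thm:local}
Let Assumptions \ref{a1}--\ref{a3}, \ref{a4}(i), (C1) and $\mathcal H_\ell$
hold. Then $\Q_n(\gamma)\dto\N(\gamma(1-\gamma)\tau_\infty,1)$ if
$\tau_\infty<\infty$, and $\Q_n(\gamma)\pto\infty$ otherwise.
\end{theorem}

Theorem \ref{thm:null}(b) does not involve $\delta_2$, so under its conditions
this is Theorem 3.2 of GS.

\subsection{Discussion}

Both (C1) and (C2) are steps of the original proof. Lemma SL.B.6 of GS discards
the cross term in (C1) by the Cauchy--Schwarz inequality, which loses a power
of $\lambda_n^{-1}$. Their proof of Theorem ST.B.2 uses
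$\sum_tE\,\tr^2(\Upsilon_t\Xi_t)=o(n^4p^2)$, which is stronger than (C2), and
derives it by putting a bound in probability on $\Lambda$ inside an expectation.
No other argument can supply these steps.

\begin{proposition}\label{prop:counter}
There are two models that satisfy $\mathcal H_0$ and all of Assumptions 1--5 of
GS, in which $\Q_n(\gamma)$ does not converge to $\N(0,\V)$. The first satisfies
(C2) and the second satisfies (C1).
\end{proposition}

The identity $\V=1$ concerns the limit, and says nothing about the finite
sample size distortions that GS report. We do not reprove their Theorem 4.1,
which removes $\V$ by a random scaling. Example E3 in Appendix \ref{app:ex}
shows that this scaling, computed from residuals as printed, can diverge.

\appendix

\section{Proofs of theorems}\label{app:proofs}

We use two standard martingale inequalities
\citep[Theorems 2.2 and 2.12]{HH80}. Doob's inequality states that
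$E\max_{t\le n}|N_t|^q\le(q/(q-1))^qE|N_n|^q$ for a martingale $N_t$ and $q>1$.
Rosenthal's inequality states that, for a real mds $(d_t,\G_t)$,
\[
E\Big(\sum_td_t\Big)^4\le CE\Big(\sum_tE(d_t^2|\G_{t-1})\Big)^2+C\sum_tEd_t^4 .
\]

\subsection{Proof of Lemma \ref{lem:key}}

Choose $\epsilon=o(p^{-1/2})$ with $P(\|\sum_t\Sigma_t-I\|>\epsilon)\to0$.
Multiply $\zeta_t$ by the $\F_{t-1}$-measurable factor
$(1+\epsilon)^{-1/2}1\{\sum_{s\le t}\Sigma_s\preceq(1+\epsilon)I\}$. With
probability tending to one this merely divides every $N_t$ by
$\sqrt{1+\epsilon}$, which affects neither the hypotheses nor the conclusions.
So we may assume that
\[
A_t:=I-\sum_{s\le t}\Sigma_s\succeq0\quad\text{for all }t .
\]
Then $EN_nN_n'\preceq I$. This and Doob's inequality give the last two claims.

Let $g,\tilde g$ be independent $\N(0,I)$ vectors, independent of $\F_n$. Put
\[
U_t=N_{t-1}+A_t^{1/2}g,\qquad \eta_t=\Sigma_t^{1/2}\tilde g .
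\]
The matrices $\Sigma_t$ and $A_t$ are $\F_{t-1}$-measurable, and
$N_{t-1}=E(N_n|\F_{t-1})$. Jensen's inequality therefore gives
$EN_{t-1}'\Sigma_tN_{t-1}\le EN_n'\Sigma_tN_n$. Since $\sum_t\Sigma_t\preceq I$,
\begin{equation}\label{jensen}
\sum_tEU_t'\Sigma_tU_t
\le EN_n'\Big(\sum_t\Sigma_t\Big)N_n+E\sum_t\tr\,\Sigma_t\le2p .
\end{equation}

Fix a smooth $\phi$ with compact support and let
$f(z)=\phi((|z|^2-p)/\sqrt{2p})$. The third derivative of $f$ at $z$ in the
direction $h$ is
\[
(2/p)^{3/2}(z'h)^3\phi'''+(6/p)(z'h)|h|^2\phi'' .
\]
On the support of $f$ we have $|z|^2\le Cp$, so this is at most
$Cp^{-1/2}|z'h||h|^2$ in modulus. Hence $f(u+h)$ differs from its second-order
Taylor polynomial at $u$ by at most
\begin{equation}\label{taylor}
Cp^{-1/2}\big(|u'h||h|^2+|h|^4\big).
\end{equation}

Now $U_t+\zeta_t=N_t+A_t^{1/2}g$, while conditioning on $\F_{t-1}$ shows that
$U_t+\eta_t$ has the law of $N_{t-1}+A_{t-1}^{1/2}g$. Telescoping,
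\[
Ef(N_n+A_n^{1/2}g)-Ef(g)=\sum_tE\big[f(U_t+\zeta_t)-f(U_t+\eta_t)\big].
\]
Given $\F_{t-1}$ and $g$, both $\zeta_t$ and $\eta_t$ have mean zero and
variance $\Sigma_t$, so the Taylor polynomials cancel in expectation. Also
$E|\eta_t|^4\le3E(\tr\,\Sigma_t)^2\le3E|\zeta_t|^4$. By \eqref{taylor}, the
Cauchy--Schwarz inequality and \eqref{jensen}, the sum is at most
\[
Cp^{-1/2}\big(\sqrt{pL}+L\big)\to0
\]
in modulus. Since $\phi$ is arbitrary and $(|g|^2-p)/\sqrt{2p}\dto\N(0,1)$, the
same limit holds with $N_n+A_n^{1/2}g$ in place of $g$. Finally, given $\F_n$,
the mean absolute difference between $|N_n+A_n^{1/2}g|^2$ and $|N_n|^2$ is at
most $2\|A_n\|^{1/2}|N_n|+p\|A_n\|=o_p(\sqrt p)$. \qed

\subsection{Proof of Theorems \ref{thm:null}(a) and \ref{thm:local}}

\subsubsection{The scores}\label{sec:scores}

Let $\iota_t=1\{E(|\xi_t|^4|\G_{t-1})\le n^\omega\}$. This indicator is
measurable for $\G_{t-1}$, hence for $\F_{t-1}$, and
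$E\iota_t|\xi_t|^4\le n^\omega$. By Assumption \ref{a4}(i), all the $\iota_t$
equal one with probability tending to one. By Assumption \ref{a3}, for
$\alpha\in\{\gamma,1\}$,
\begin{equation}\label{qv}
\Big\|\frac1n\sum_{t\le n\alpha}E(\xi_t\xi_t'|\F_{t-1})-\alpha I\Big\|
=O_p(\varkappa_p/\lambda_n)=o_p(p^{-1/2}).
\end{equation}
Take either $c_t=\psi_t$ or $c_t=\alpha^{-1/2}1\{t\le n\alpha\}$. Then Lemma
\ref{lem:key} applies to $\zeta_t=n^{-1/2}c_t\iota_t\xi_t$, with
$L\le Cn^{\omega-1}$, and its conclusions persist when the $\iota_t$ are
deleted. In particular they hold for $Z$ and for $S_{[n\alpha]}/\sqrt{n\alpha}$,
and $\max_t|S_t|^2=O_p(np)$.

\subsubsection{The Wald statistic}

Put $\gamma_1=\gamma$, $\gamma_2=1-\gamma$ and
\[
H=\sqrt{\gamma_1\gamma_2}\,\Omega^{-1/2}M,\qquad
w=\sqrt n\,H\hat\delta_2,\qquad \mu=\sqrt n\,H\delta_2 .
\]
Note that $\|H\|^2=O(\lambda_n^{-1})$. Substituting $K\otimes M$ for
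$\hat M(\gamma)$ and $K\otimes\Omega$ for $\hat\Omega(\gamma)$ turns $\hat B$
into $B=M^{-1}\Omega M^{-1}/(\gamma_1\gamma_2)$, and $HBH'=I$. The identity
$\hat A^{-1}-A^{-1}=\hat A^{-1}(A-\hat A)A^{-1}$ gives
$\|\hat M(\gamma)^{-1}-(K\otimes M)^{-1}\|=O_p(\lambda_n^{-2}\varkappa_p)$.
Thus $\|H\hat BH'-I\|=O_p(\lambda_n^{-4}\varkappa_p+\lambda_n^{-3}v_p)$, and
\begin{equation}\label{wald}
W_n(\gamma)=w'(H\hat BH')^{-1}w=\big(1+o_p(p^{-1/2})\big)|w|^2 .
\end{equation}

For $j=1,2$, let $\hat M_j$ and $u_j$ be the sums of $n^{-1}x_tx_t'$ and of
$n^{-1/2}x_t(\varepsilon_t+r_t)$ over the $j$th subsample, $t\le k$ or $t>k$.
Let $\hat M=\hat M_1+\hat M_2$. For any matrix $G$ and bounded weights $c_t$,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\frac1{\sqrt n}\sum_tc_tGx_tr_t\Big|^2\le C\|G\hat MG'\|\sum_tr_t^2 .
\end{equation}
Since $\sum_tr_t^2=o_p(1)$ and $E|x_t\varepsilon_t|^2\le Cp$, we obtain
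$|u_j|=O_p(\sqrt p)$ and $|\rho|^2=o_p(\lambda_n^{-1})$. The estimate
$\hat\delta_2$ is the difference of the two subsample estimates, so
\[
w=\mu+H(\hat M_2^{-1}u_2-\hat M_1^{-1}u_1).
\]
Replacing $\hat M_j$ by $\gamma_jM$ turns the right side into $\mu+Z+\rho$, with
an error of norm $O_p(\lambda_n^{-5/2}\varkappa_p\sqrt p)=o_p(1)$.

Under either hypothesis $|\mu|^2=O(\sqrt p/\lambda_n)$, and
$\lambda_n^{-1}=o(p^{1/6})$. By Section \ref{sec:scores}, $|Z|^2=O_p(p)$ and
$\mu'Z=O_p(|\mu|)$. So $|w|^2=O_p(p)$, and each of $\mu'Z$, $\mu'\rho$ and
$|\rho|^2$ is $O_p(p^{1/4}/\lambda_n)=o_p(\sqrt p)$. Expanding the square in
\eqref{wald},
\[
\Q_n(\gamma)=\frac{|Z|^2-p}{\sqrt{2p}}+\sqrt{2/p}\,\rho'Z
+\frac{|\mu|^2}{\sqrt{2p}}+o_p(1).
\]
The first term tends to $\N(0,1)$ by Section \ref{sec:scores}. The third is zero
under $\mathcal H_0$ and equals $\gamma_1\gamma_2\tau'M\Omega^{-1}M\tau$ under
$\mathcal H_\ell$. \qed

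\subsection{Proof of Theorem \ref{thm:null}(b)}\label{sec:V}

Let $m=[n\alpha]$ with $\alpha\in\{\gamma,1\}$, and put
\[
D_t=\frac{\sqrt2\,\xi_t'S_{t-1}}{n\sqrt p},\qquad
X_m=\sum_{t\le m}D_t=\frac{|S_m|^2-\sum_{t\le m}|\xi_t|^2}{n\sqrt{2p}} .
\]
The martingale $\sum_{t\le m}\iota_t\{|\xi_t|^2-E(|\xi_t|^2|\F_{t-1})\}$ has
variance at most $n^{1+\omega}$. Taking traces in \eqref{qv} therefore gives
$\sum_{t\le m}|\xi_t|^2=n\alpha p+o_p(n\sqrt p)$. By Section \ref{sec:scores},
\begin{equation}\label{Xlim}
X_m\dto\N(0,\alpha^2).
\end{equation}
On the other hand, Assumption \ref{a4}(iii) gives
$EX_n^2-EX_k^2=\sum_{t>k}ED_t^2\to\V(1-\gamma^2)$. So $\V=1$ follows once we
know that $X_m^2$ is uniformly integrable.

Let
\[
Y_t=E(D_t^2|\G_{t-1})=\frac{2\,\tr(\Upsilon_t\Xi_t)}{n^2p},\qquad
T=\sum_{t\le n}Y_t,\qquad T_0=\Big(\sum_{s\ne t}Y_sY_t\Big)^{1/2},
\]
and $b=1+ET$. By Assumption \ref{a4}(ii), $ET_0^2\le(ET)^2+o(1)$. Since
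$T_0\le T$ and $T^2\le T_0^2+T\max_tY_t$, we have $T\le T_0+\max_tY_t$. The last
term tends to zero in mean by (C2). Hence $T/b$ is uniformly integrable.

For $\ell\ge1$, define the $\G_{t-1}$-measurable indicators
\[
J_t=\iota_t\,1\Big\{\sum_{s\le t}Y_s\le\ell b,\ |S_{t-1}|^2\le\ell np\Big\}.
\]
Then $\sum_tJ_tY_t\le\ell b$ and $EJ_tD_t^4\le4\ell^2n^{\omega-2}$. By
Rosenthal's inequality and by orthogonality, respectively,
\[
E\Big(\sum_{t\le m}J_tD_t\Big)^4\le C\ell^2b^2,\qquad
E\Big(\sum_{t\le m}(1-J_t)D_t\Big)^2\le E\big[T\,1\{\min_tJ_t=0\}\big].
\]
As $\ell\to\infty$, $\limsup_nP(\min_tJ_t=0)\to0$. So, for large $n$,
$X_m/\sqrt b$ is arbitrarily close in $L^2$ to a sequence bounded in $L^4$.
Thus $X_m^2/b$ is uniformly integrable. If $b\to\infty$ along a subsequence,
\eqref{Xlim} would now force $EX_n^2/b\to0$, whereas $EX_n^2=b-1$. So $b$ is
bounded and $X_m^2$ is uniformly integrable. \qed

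\section{Verification of (C1) and (C2), and Examples E1, E2 and E3}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(a) The norm of $\Omega^{-1/2}\hat M\Omega^{-1/2}$ is always
$O_p(\lambda_n^{-1})$, and by \eqref{qv} it is $O_p(1)$ if $\sigma_t^2\ge c$.
Under either condition \eqref{cs} gives $|\rho|=o_p(1)$. Since
$|Z|=O_p(\sqrt p)$, (C1) follows.

(b) Doob's and Rosenthal's inequalities, applied to each coordinate of
$\sum_tx_t\varepsilon_t$, give $\|\max_t|S_t|^2\|_{L^2}\le Cnp/\lambda_n$. Since
$\tr(\Upsilon_t\Xi_t)\le\Lambda|S_{t-1}|^2$, (C2) holds whenever
$\|\Lambda\|_{L^2}=o(n\lambda_n)$. Now
$E\Lambda^2\le\sum_tE|\xi_t|^4\le Cnp^2/\lambda_n^2$, so the first condition
suffices. The second implies the first, because $p/\lambda_n^2=o(p^{4/3})$.
Next, $n^{-1}\sum_t\iota_tE(|\xi_t|^2|\F_{t-1})$ equals $p(1+o_p(1))$ by
\eqref{qv} and has mean at most $n^{\omega/2}$. Hence $p=o(\sqrt n)$ and
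$\lambda_n^{-1}=o(n^{1/12})$, so the third condition suffices too.

If $\inf_n\lambda_n>0$, then Assumption \ref{a2} is the second condition of (a),
and $p=o(\sqrt n)$ is the first condition of (b).
\end{proof}

Examples E1 and E2 prove Proposition \ref{prop:counter}. None of the examples is
used in the proofs above. Throughout, $\gamma=1/2$ and $\delta_1=\delta_2=0$.
In each example $x_t\varepsilon_t$ is a strictly stationary mds whose
coordinates have bounded fourth moments. This implies Assumption 5 of GS. Indeed,
the autocovariances vanish at nonzero lags, and a fourth cumulant vanishes
unless its largest time index is repeated, which leaves $O(n^2)$ bounded terms
in their cumulant sum. Their condition on $\Lambda$ holds with $\nu=0.01$.

\subsection*{E1: Failure without (C1)}

Let $p=[n^{1/5}]$ and $\lambda=1/\log n$. Let $x_t$ be uniform on $\{\pm1\}^p$
and $\varepsilon_t$ uniform on $\{\pm\sqrt\lambda\}$, all independent. Take
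$M=I$, $\Omega=\lambda I$, $\hat\Omega(\cdot)=\lambda\hat M(\cdot)$,
$\F_t=\sigma(x_{s+1},\varepsilon_s:s\le t)$ and $\G_t=\sigma(\xi_s:s\le t)$.
Assumptions 1 and 3 hold with $\lambda_n=\lambda/2$ and
$\varkappa_p=v_p=p/\sqrt n$. The $\xi_t$ are independent and uniform on
$\{\pm1\}^p$, so $\Upsilon_t=I$ and $0\le\cov(|S_s|^2,|S_t|^2)\le2n^2p$. Thus
Assumption 4 of GS holds with $\omega=1/2$ and $\V=1$, and (C2) holds by
Proposition \ref{prop:suff}(b). Put
\[
r_t=-\frac{\sqrt\lambda}{n\sqrt p}\,x_t'S_k\,1\{t>k\}.
\]
Then $Er_t^2\le\lambda/n$ and $Er_t^4=O(n^{-2})$, as GS require. Also
$Ex_ty_t=0$, so the best linear predictor is zero at every date. But
$\rho=-\hat M_2S_k/\sqrt{np}$ and $Z=(S_n-2S_k)/\sqrt n$, whence
$\rho'Z/\sqrt p\pto1/4$. By Theorem \ref{thm:null}(a),
$\Q_n(\gamma)\dto\N(\sqrt2/4,1)$.

\subsection*{E2: Failure without (C2)}

We mix a regular regime with a rare one, which changes $\V$ but not the limit
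law. Let $p\asymp n^{0.48}$ be a power of two and let $\lambda=n^{-0.04}$. Take
$M=\Omega=\lambda I$, $\lambda_n=\lambda/2$, $\hat\Omega(\cdot)=\hat M(\cdot)$,
$r_t=0$ and $x_t=\sqrt\lambda\,z_t$, so that $\xi_t=z_t\varepsilon_t$. Each
regime has a random phase, which makes it stationary. The filtrations are those
of E1, enlarged by the regime and the phase. We use $Y_t$, $T$ and $T_0$ from
Section \ref{sec:V}.

\emph{Regular regime.} Cut time into blocks of length $p$, with a uniform phase.
In each block, let $z_t$ run in an independent uniformly random order through
$p$ fixed orthogonal vectors in $\{\pm1\}^p$. Independently, let the
$\varepsilon_t$ be iid, equal to $0$ with probability $1/2$ and to
$\pm\sqrt2$ with probability $1/4$ each. Assumption 3 holds with
$\varkappa_p=v_p=\lambda p/n$, and Assumption \ref{a4}(i) with $\omega=0.97$.

Given $\G_{t-1}$, $z_t$ is uniform over the vectors not yet revealed by a nonzero
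$\xi_s$ in the current block. Their number is at least the number of zero errors
in that block. By Hoeffding's inequality, $\Lambda\le4$ outside an event of
probability at most $ne^{-p/8}$. Now $T\le2\Lambda\max_t|S_t|^2/(np)$,
$E\max_t|S_t|^4\le Cn^2p^2$, and $T$ is always bounded by a power of $n$. So
$e_n:=ET_0^2$ is bounded. Also $E(\xi_m'S_{m-1})^2=mp+O(p^2)$, so
$nEY_m=2m/n+o(1)$ uniformly in $m\le n$. Fix $c>0$ with
$(1+c)^2>1+\sup_ne_n$.

\emph{Rare regime.} Let $g_t$ be uniform on $\{\pm1\}^p$, $\varepsilon_t$ uniform
on $\{\pm1\}$ and the phase $\theta$ uniform on $\{1,\dots,n\}$, all
independent. With $a=1/\log n$ and $d^2=cn/(4a^2p)$, put
\[
z_t=d\sum_{j=1}^{n-1}j^{-1/2}g_{t-j}\varepsilon_{t-j}
\quad\text{if }t\equiv\theta\ (\mathrm{mod}\ n),\qquad
z_t=ag_t\quad\text{otherwise}.
\]
Then $Ez_{ti}^4\le1+Cn(\log n)^6/p^2=O(\lambda^{-2})$. Condition on $\theta$.
The following bounds are uniform in $\theta$ and $t$. The variable
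$z_\theta'S_{\theta-1}/(ad)$ is a sum of $p$ iid terms with mean
$2\sqrt\theta+O(1)$ and $L^4$ norm $O(\sqrt{n\log n})$. Hence
$Y_\theta=2c\theta/n+o(1)$ in $L^2$. For $t\ne\theta$,
$nY_t=2a^2|S_{t-1}|^2/(np)$ has $L^2$ norm $O(a^4+p^{-1}\log n)=o(1)$. Averaging
over $\theta$ gives $nEY_m=2cm/n+o(1)$ uniformly in $m\le n$, and
$0<e_n^*:=ET_0^2\to0$.

\emph{Mixture.} With probability $\pi=e_n^*/\{(1+c)^2-e_n\}\to0$, use the rare
regime with $z_t$ multiplied by $\pi^{-1/4}$. This multiplies its $Y_t$ by
$1/\pi$. Otherwise use the regular regime. Assumption 1 holds, $Ex_{ti}^4$ stays
bounded, and every condition stated in probability is inherited from the regular
regime. We have $nEY_m=2(1+c)m/n+o(1)$ uniformly, so $\V=1+c$, also after a time
shift by stationarity. Moreover
\[
\sum_{s\ne t}\cov(Y_s,Y_t)=(1-\pi)e_n+e_n^*/\pi-(1+c)^2+o(1)\to0,
\]
which is Assumption \ref{a4}(ii). Thus all the assumptions of GS hold with
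$\V>1$. Yet $\rho=0$, so $\Q_n(\gamma)\dto\N(0,1)$ by Theorem \ref{thm:null}(a).

\subsection*{E3: The random scaling}

Take E1 with $\lambda=1$ and $r_t=0$. This design also meets the rate condition
$\lambda_n^{-2}p(v_p+p/\sqrt n)\to0$ of Theorem 4.1 of GS. Let $\hat e_t$ be the
least squares residuals and put
\[
\hat S_m=\sum_{t\le m}x_t\hat e_t,\qquad
q_t=\frac{\hat e_tx_t'\hat M^{-1}\hat S_{t-1}}{\sqrt{np}},\qquad
P_m=\frac1{\sqrt n}\sum_{t\le m}q_t .
\]
The scaling $\hat\V$ of GS is twice a kernel long-run variance estimate for the
demeaned $q_2,\dots,q_n$. For the Bartlett kernel with bandwidth $n$, summation
by parts, as in \citet{KV02}, gives
\[
\hat\V=\frac4n\sum_{m=1}^n\Big(P_m-\frac{m-1}{n-1}P_n\Big)^2,\qquad
P_m=\frac{\hat S_m'\hat M^{-1}\hat S_m-\sum_{t\le m}\hat e_t^2x_t'\hat M^{-1}x_t}
{2n\sqrt p}.
\]
Let $m=[n\alpha]$. We have $\|\hat M-I\|=o_p(1)$ and
$\sum_t(\hat e_t-\varepsilon_t)^2=O_p(p)$, so the sum in the last numerator is
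$np(\alpha+o_p(1))$. For $\alpha\le1/2$,
$|\hat S_m-(S_m-2\alpha S_k)|=o_p(\sqrt{np})$, so
$|\hat S_m|^2/(np)\pto\alpha-2\alpha^2$ and $P_m/\sqrt p\pto-\alpha^2$. Since
$\hat S_n=0$, $P_n/\sqrt p\pto-1/2$. For each $\alpha\in(0,1/2)$, the $m$th
square in $\hat\V$ is therefore $p\{(\alpha/2-\alpha^2)^2+o_p(1)\}$. Hence
$\hat\V\pto\infty$ and $\Q_n(\gamma)/\hat\V^{1/2}\pto0$, whereas Theorem 4.1 of
GS asserts a nondegenerate limit.

\end{document}
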